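\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\bI}{\mathbf I}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Simpler Proof of the Quadratic Quantum Speedup\\ in Gradient-Based Simulation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao, Hu, Hu, and Wang (2026) showed that a smooth, strongly convex simulation objective can be minimized to expected accuracy $\varepsilon$ with $\cO(d^{3/2}\varepsilon^{-(3-\kappa)/4})$ quantum queries or $\cO(d^2\varepsilon^{-(3-\kappa)/2})$ classical queries. Here $d$ is the dimension and $\kappa\in[0,1]$ is the coupling order of paired outputs. We give a simpler proof of their full theorem, including feasible queries, boundary optima, almost sure convergence, and deterministic query caps. A three-case recursion replaces their multiscale failure analysis of quantum mean estimation. One contraction inequality replaces their separate analyses of two algorithms. We also derive their lower bounds from a single argument for classical and quantum queries.
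\end{abstract}

\noindent\emph{Key words:} simulation optimization; quantum mean estimation; finite differences; query complexity

\section{Introduction}
A gradient can be approximated by differences of simulation outputs at nearby decisions (Spall 1992), and coupling the two simulations reduces the noise in each difference (Kleinman et al.\ 1999). Quantum sampling reduces the cost of removing the remaining noise. For an output with standard deviation $s$, it attains error $\tau$ with constant probability after $\cO(1+s/\tau)$ queries (Kothari and O'Donnell 2023). Cao et al.\ (2026) proved that this quadratic saving extends to a complete optimization run, with no logarithmic loss.

Their proof has to overcome two obstacles. First, an estimate that succeeds with constant probability may be arbitrarily bad when it fails, so it does not control an expected objective gap. Second, the theorem covers two procedures. One moves along a random direction toward an interior optimum. The other reconstructs a full gradient and allows a boundary optimum, where squared distance no longer controls the objective gap.

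We handle the first obstacle by checking a quantum estimate against a coarser estimate, and falling back on an independent coarse estimate if they disagree. This divides the root mean squared error (RMSE) by three while calling the coarse estimator only twice, so it can be iterated at linear cost. We handle the second by writing both procedures as an inexact gradient step within a subspace. The Pythagorean theorem then gives a contraction for one potential that bounds the objective gap wherever the optimum lies.

\subsection{Related Work}
The model, the two procedures, the hard instances, and both theorems below are due to Cao et al.\ (2026). Theirs is the only earlier proof known to us. For independent classical noise, Yu et al.\ (2024) identify the minimax accuracy exponent, and Zhang et al.\ (2026) obtain a Gaussian lower bound with sharper dimension dependence than the one reproved here.

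The rule of checking and falling back comes from Sidford and Zhang (2023, Algorithm~1). They apply it once, with classical samples as the coarse estimates. This requires a failure probability polynomially small in $\tau/s$ and costs a logarithmic factor. Our change is to apply the rule to its own output, with a fixed failure probability. Unbiased estimates are obtained, as in both earlier papers, by randomized telescoping (Rhee and Glynn 2015).

Our contraction combines the orthogonal splitting used for randomized Kaczmarz iterations (Strohmer and Vershynin 2009, Needell 2010) with the fixed-point analysis of inexact gradient steps (Schmidt et al.\ 2011). Geometrically increasing precision is standard (Friedlander and Schmidt 2012). Concentration inequalities are also an established tool for two-point differences (Shamir 2017, Akhavan et al.\ 2024). Like Cao et al., we use the Efron--Stein inequality. We first make the remainder convex, so that the usual argument for the convex Poincar\'e inequality applies (Boucheron et al.\ 2013, Chapter~3).

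The lower bounds rest on the methods of Assouad (1983) and Ambainis (2002), as the original proof does. Charging a quantum query only to the part of the state that makes it is an idea we take from Belovs and Yolcu (2023).

\subsection{Main Contributions}
We prove the main result of Cao et al.\ (2026, Theorem~1) for their procedures and schedules, with the same dependence on dimension and accuracy. Apart from elementary facts, we use only the constant-probability estimator of Kothari and O'Donnell and the Efron--Stein inequality. The original proof uses both as well. We then prove their Theorem~3, which shows that the accuracy exponents are optimal. Their separate result on diminishing step sizes is not treated. Table~\ref{tab:compare} lists what changes. The Richardson bias bound and the geometric summation of costs are essentially theirs.

\begin{table}[ht]
\centering\small
\caption{Steps of the original proof and their replacements.}\label{tab:compare}
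\begin{tabular}{@{}p{0.19\linewidth}p{0.43\linewidth}p{0.31\linewidth}@{}}
\toprule
Step & Cao et al.\ (2026) & This paper\\
\midrule
Mean estimation & Tail integral for a pilot median, a confidence level for each scale, and a partition by first failure & One inequality with three cases, iterated\\ \addlinespace
Descent & Two potentials; moment expansions for one procedure and a three-point inequality for the other & One potential and one contraction\\ \addlinespace
Convergence & Supermartingale convergence & Summability of expectations\\ \addlinespace
Lower bounds & Relative entropy, state overlaps, and truncation of random query counts & One overlap bound for the expected count\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} describes the procedures, Section~\ref{sec:upper} proves the main theorem, and Section~\ref{sec:lower} proves the lower bounds. After the conclusions in Section~\ref{sec:end}, Appendix~\ref{app} proves the three lemmas.

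\section{Gradient-Based Optimization and Quantum Sampling}\label{sec:model}
Let $f(x):=\E[Y(x,\xi)]$ have minimizer $x_*$ and minimum $f_*$ on a nonempty closed convex set $\cX\subseteq\R^d$. One query produces a coupled pair $Y(x,\xi),Y(x',\xi')$. From a fixed $x_0\in\cX$, both procedures iterate
\[
x_{k+1}=\Pi_{\cX}(x_k-\eta g_k),
\]
where $\Pi_{\cX}$ is the Euclidean projection. The vector $g_k$ is built from scalar mean estimates, each computed with fresh randomness.

\subsection{Quantum Mean Estimation}
Consider a sampler whose output has mean $\mu$ and standard deviation at most $s$. Classical averaging attains RMSE $\tau$ with at most $(1+s/\tau)^2$ samples. A quantum algorithm may call the reversible sampler, its inverse, and their controlled versions. Theorem~1.1 of Kothari and O'Donnell (2023) states that, for every integer $n\ge1$, $\cO(n)$ such calls yield an estimate $T$ with $\Prob(|T-\mu|>s/n)\le1/3$. The median of a fixed number of runs therefore satisfies
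\begin{equation}\label{eq:ko}
\Prob(|T-\mu|>s/n)\le\delta:=10^{-4}.
\end{equation}
That theorem concerns finitely encoded outputs. For continuous outputs we adopt the ideal arithmetic model of Cao et al., in which the same guarantee is assumed.

\begin{lemma}\label{lem:mean}
For every $\tau>0$, there is a \emph{capped} estimate of $\mu$ with RMSE at most $\tau$ that always uses $\cO(1+s/\tau)$ queries. There is also an \emph{unbiased} estimate with RMSE at most $\tau$ that uses $\cO(1+s/\tau)$ queries in expectation.
\end{lemma}

The analysis applies to any estimators with these guarantees, including those of Cao et al.

\subsection{Centered Perturbations}
The first procedure assumes $x_*\in\operatorname{int}\cX$ and may query outside $\cX$. At a decision $x$, it draws $u$ uniformly from $\{\pm1/\sqrt d\}^d$. For a perturbation size $c\in(0,1]$, it computes an estimate $\widehat\mu$, with conditional RMSE at most $\tau$, of the mean of
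\begin{equation}\label{eq:centered}
\frac{Y(x+cu,\xi)-Y(x-cu,\xi')}{2c}.
\end{equation}
It then sets $g=d\widehat\mu u$. The number of scalar estimates per update is $m=1$.

\subsection{Feasible Reconstruction}
The second procedure queries only points of $\cX$ and allows $x_*$ to lie on the boundary. Here $\cX$ is compact, with diameter at most $R$. Gradients and matrices are taken in the direction space $\cT\ne\{0\}$ of its affine hull. At $x$, the procedure selects $w_1,\dots,w_m$ such that each anchor $x+w_i$ lies in $\cX$ and $M:=\sum_iw_iw_i^\top\succeq\lambda\bI$ on $\cT$, for a fixed $\lambda>0$. Independently for each $i$, it computes an estimate $\widehat\mu_i$, with RMSE at most $\tau$, of the mean of
\begin{equation}\label{eq:feasible}
\frac{4[Y(x+cw_i/2,\xi_1)-Y(x,\xi_1')]-[Y(x+cw_i,\xi_2)-Y(x,\xi_2')]}{c}.
\end{equation}
The two pairs are independent, and $\widehat\mu_i=0$ if $w_i=0$. It then sets $g=M^{-1}\sum_i\widehat\mu_iw_i$.

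On the probability simplex $\mathcal S_d$, vertex anchors give $(m,R,\lambda)=(d,\sqrt2,1)$. Indeed, $v^\top Mv=\sum_i(v_i-\ip xv)^2\ge\norm v^2$ whenever $\sum_iv_i=0$.

\section{Convergence Rate Analysis}\label{sec:upper}
We work under the two assumptions of Cao et al.

\begin{assumption}\label{as:f}
The function $f$ is twice continuously differentiable on an open convex set containing $\cX$ and all possible query points. On this set, $\rho\bI\preceq\nabla^2f\preceq L_1\bI$ with $\rho>0$, and $\nabla^2f$ is $L_2$-Lipschitz in operator norm. For feasible reconstruction, these conditions are relative to the affine hull of $\cX$.
\end{assumption}

\begin{assumption}\label{as:pair}
For some $\sigma\ge0$ and $\kappa\in[0,1]$, each pair at $x\ne x'$ satisfies $\Var[Y(x,\xi)-Y(x',\xi')]\le\sigma^2\norm{x-x'}^{2\kappa}$.
\end{assumption}

The two procedures enter the proof only through $m$ and the following parameters:
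\[
\begin{array}{lccccc}
\toprule
 & p & h & A & B & S\\
\midrule
\text{centered} & 1/d & 1/L_1 & d & 1 & 2^{\kappa-1}\sigma\\
\text{feasible} & 1 & 1/(2L_1) & m/\lambda & mR^6/\lambda & \sqrt{1+2^{4-2\kappa}}\,\sigma R^\kappa\\
\bottomrule
\end{array}
\]
With unbiased estimates, feasible reconstruction may also use $A=\dim\cT/\lambda$. By Assumption~\ref{as:pair}, the samplers \eqref{eq:centered} and \eqref{eq:feasible} have standard deviation at most $s=Sc^{\kappa-1}$.

Fix $a,b>0$ and a positive $\varepsilon_0\ge f(x_0)-f_*$. The step size, perturbation sizes, and scalar tolerances are
\begin{equation}\label{eq:schedule}
\eta=ph,\qquad \varepsilon_k=\varepsilon_0(1-\rho\eta/2)^k,\qquad
c_k=\min\{1,(a\varepsilon_k/B)^{1/4}\},\qquad \tau_k=(b\varepsilon_k/A)^{1/2}.
\end{equation}
The schedules of Cao et al.\ correspond to particular $a$ and $b$ determined by $\rho,L_1,L_2$. Let $N^Q_k$ and $N^C_k$ be the numbers of queries in the first $k$ updates under quantum estimation and classical averaging. Implied constants in this section depend only on $\rho,L_1,L_2,\sigma,\varepsilon_0,a,b$.

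\begin{theorem}[Cao et al.\ 2026, Theorem 1]\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:pair} hold, and put $\alpha:=(3-\kappa)/4$ and $D:=1+S\sqrt A\max\{1,B\}^{(1-\kappa)/4}$. For both procedures, $x_k\to x_*$ almost surely (a.s.). For each $\varepsilon\in(0,\varepsilon_0)$, there is a deterministic $k_\varepsilon$ such that $\E[f(x_{k_\varepsilon})-f_*]\le\varepsilon$,
\begin{equation}\label{eq:general}
\E[N^Q_{k_\varepsilon}]=\cO\big((m/p)D\varepsilon^{-\alpha}\big),\qquad\text{and}\qquad
N^C_{k_\varepsilon}=\cO\big((m/p)D^2\varepsilon^{-2\alpha}\big)\quad\text{a.s.}
\end{equation}
In particular, these two bounds are
\begin{align*}
&\cO(d^{3/2}\varepsilon^{-(3-\kappa)/4})\ \text{ and }\ \cO(d^2\varepsilon^{-(3-\kappa)/2})
&&\text{for centered perturbations},\\
&\cO(d^{(7-\kappa)/4}\varepsilon^{-(3-\kappa)/4})\ \text{ and }\ \cO(d^{(5-\kappa)/2}\varepsilon^{-(3-\kappa)/2})
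&&\text{on $\mathcal S_d$ with vertex anchors}.
\end{align*}
With capped estimates, the quantum bounds hold a.s.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For both procedures we use the potential
\begin{equation}\label{eq:V}
V(x):=\ip{\nabla f(x_*)}{x-x_*}+\frac{\norm{x-x_*}^2}{2h}.
\end{equation}
Its first term is nonnegative on $\cX$ by optimality of $x_*$. Since $\rho\le L_1\le1/h$, Taylor's formula at $x_*$ gives $\rho hV\le f-f_*\le V$ on $\cX$.

Lemma~\ref{lem:error} in Appendix~\ref{app} writes update $k$ as a gradient step within a subspace, with mean squared error at most $p(16L_2^2Bc_k^4+2A\tau_k^2)$. Lemma~\ref{lem:contract} shows that such a step contracts $V$. Applying both lemmas conditionally on the past and substituting \eqref{eq:schedule}, we obtain
\[
\E[V(x_{k+1})]\le(1-\rho\eta)\E[V(x_k)]+\frac{\rho\eta}{2}K\varepsilon_k,
\qquad K:=\max\Big\{\frac1{\rho h},\frac{16aL_2^2+2b}{\rho^2h}\Big\}.
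\]
As $V(x_0)\le K\varepsilon_0$, induction gives $\E[V(x_k)]\le K\varepsilon_k$. Thus $\sum_k\norm{x_k-x_*}^2$ has finite expectation, and $x_k\to x_*$ a.s. The first index $k_\varepsilon$ with $K\varepsilon_{k_\varepsilon}\le\varepsilon$ has the required accuracy.

To count queries, let $q=1$ for quantum estimation and $q=2$ for classical averaging. Because $\varepsilon_k\le\varepsilon_0$, we have $1+Sc_k^{\kappa-1}/\tau_k=\cO(D\varepsilon_k^{-\alpha})$. Update $k$ therefore costs $\cO(mD^q\varepsilon_k^{-q\alpha})$ queries. This holds in expectation for unbiased quantum estimates and surely in the other cases. Since $q\alpha\ge1/2$ and $\varepsilon_k>\varepsilon/K$ for $k<k_\varepsilon$,
\[
\sum_{k<k_\varepsilon}\varepsilon_k^{-q\alpha}
\le\frac{(K/\varepsilon)^{q\alpha}}{1-\sqrt{1-\rho\eta/2}}
\le\frac{4}{\rho hp}\Big(\frac K\varepsilon\Big)^{q\alpha}.
\]
This proves \eqref{eq:general}. In both special cases $m/p=d$, with $D=\cO(\sqrt d)$ for centered perturbations and $D=\cO(d^{(3-\kappa)/4})$ on the simplex.
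\end{proof}

For fixed $d$ and a budget of $N$ queries, the expected gap is consequently $\cO(N^{-4/(3-\kappa)})$ with capped quantum estimates and $\cO(N^{-2/(3-\kappa)})$ with classical averaging.

\section{Query Lower Bounds}\label{sec:lower}
We next show that the exponents cannot be improved. Call an algorithm \emph{$\varepsilon$-accurate} on a class if its returned decision has expected gap at most $\varepsilon$ on every instance. It may choose its queries and its query count $\mathcal N$ adaptively. Its \emph{cost} is the supremum of $\E[\mathcal N]$ over the class.

\begin{theorem}[Cao et al.\ 2026, Theorem 3]\label{thm:lower}
For each $d\ge1$ and $\kappa\in[0,1]$, there is a fixed class satisfying Assumptions~\ref{as:f} and~\ref{as:pair} with $(\rho,L_1,L_2,\sigma)=(1,3,1,2)$ and $f(0)-f_*\le1$ such that the following holds. For $0<\varepsilon\le d^{-(1-\kappa)/(3-\kappa)}/24$, classical and quantum $\varepsilon$-accurate algorithms have respective costs
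\[
\Omega(d^{(1+\kappa)/2}\varepsilon^{-(3-\kappa)/2})
\qquad\text{and}\qquad
\Omega(d^{(3+\kappa)/4}\varepsilon^{-(3-\kappa)/4}).
\]
The following variants hold with the same $(\rho,L_1,L_2,\sigma)$.
\begin{enumerate}
\item[(i)] For $\kappa=0$, the two outputs in a pair can be independent.
\item[(ii)] For $\kappa=0$, a class with independent additive standard Gaussian noise has classical cost $\Omega(d^{3/2}\varepsilon^{-3/2})$ in the same range of $\varepsilon$.
\item[(iii)] A class on $\mathcal S_3$ whose minimizers have third coordinate zero has costs $\Omega(\varepsilon^{-(3-\kappa)/2})$ and $\Omega(\varepsilon^{-(3-\kappa)/4})$ for $0<\varepsilon\le1/24$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the instances of Cao et al.\ on $\R^d$. They are indexed by $\nu\in\{\pm1\}^d$ and $\ell>0$ with $d\ell^4\le1$ and $\gamma:=d^{1-\kappa/2}\ell^{3-\kappa}\le1$. A pair shares the input $\xi=(I,Z)$, where
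\[
\Prob_\nu(I=i,Z=\pm1)=\frac{1\pm\nu_i\gamma}{2d}
\qquad\text{and}\qquad
Y(x,\xi)=\norm x^2-(\ell\sqrt d)^\kappa Z\sin(x_I/\ell).
\]
Then $f(x)=\sum_i\phi(\nu_ix_i)$ with $\phi(t):=t^2-\ell^3\sin(t/\ell)$. Both assumptions hold, since $1\le\phi''\le3$, $|\phi'''|\le1$, and a paired difference has variance at most
\[
(\ell^2d)^\kappa\min\{4,\norm{x-x'}^2/(\ell^2d)\}\le4\norm{x-x'}^{2\kappa}.
\]

From $t^2/2\le\phi(t)+\ell^2t\le3t^2/2$, we get $-\ell^4/2\le\min\phi\le-\ell^4/6$ and $\phi(t)\ge0$ for $t\le0$. Hence $f(0)-f_*\le1$. Moreover, if $\widehat\nu$ is the sign vector of the returned decision, with zero counted as positive, each wrong sign adds at least $\ell^4/6$ to the gap. Take $\ell^4=24\varepsilon/d$, which is admissible in the stated range. For uniformly random $\nu$ and $i$, an $\varepsilon$-accurate algorithm then has $\Prob(\widehat\nu_i\ne\nu_i)\le1/4$.

Let $\nu'$ be $\nu$ with sign $i$ reversed. We represent the algorithm after $\min\{t,\mathcal N\}$ queries by a unit vector $\psi_\nu^t$, and let $O_t$ be the average of $\operatorname{Re}\ip{\psi_\nu^t}{\psi_{\nu'}^t}$ over $\nu$ and $i$. Then $O_0=1$. We claim that, with $\nu$ uniform,
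\begin{equation}\label{eq:overlap}
O_t-O_{t+1}\le\omega\,\Prob(\mathcal N>t),
\qquad \omega:=\begin{cases}\gamma^2/d,&\text{classical},\\ 2\gamma/d,&\text{quantum}.\end{cases}
\end{equation}

\emph{Classical queries.} Reveal $\xi$ at each query, and let $\psi^t_\nu$ be the square root of the density of the history, including the algorithm's random seed. Stopped histories contribute equally to $O_t$ and $O_{t+1}$. On any other history, integrating over the next draw multiplies $\psi^t_\nu\psi^t_{\nu'}$ by the Hellinger affinity
\[
\sum\nolimits_\xi\sqrt{\Prob_\nu(\xi)\Prob_{\nu'}(\xi)}=1-\big(1-\sqrt{1-\gamma^2}\big)/d\ge1-\gamma^2/d.
\]
Bounding $\psi^t_\nu\psi^t_{\nu'}$ by the mean of the two densities gives \eqref{eq:overlap}.

\emph{Quantum queries.} The sampler prepares a uniform index $j$, rotates the qubit for $Z$ by the angle $\pi/4-\nu_j\arcsin(\gamma)/2$, and computes the outputs. Only the rotation depends on $\nu$. Keep all measurement outcomes in auxiliary registers, and let $\psi_\nu^t$ be the state just before rotation $t+1$. Let $P_i$ project onto the part that has not stopped and has index $i$. The rotations for $\nu$ and $\nu'$ differ only on this part, by an angle of at most $\arcsin\gamma\le2\gamma$. The same is true of inverse and controlled calls. The inner product therefore changes by at most $\gamma(\norm{P_i\psi^t_\nu}^2+\norm{P_i\psi^t_{\nu'}}^2)$, and all other operations preserve it. Since $\sum_i\norm{P_i\psi_\nu^t}^2=\Prob_\nu(\mathcal N>t)$, averaging gives \eqref{eq:overlap}.

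\emph{Both models.} We may assume $\E[\mathcal N]<\infty$. The probability of the event $\{\mathcal N\le t,\ \widehat\nu_i=\nu_i\}$ is the squared norm of a projection of the state. Its probabilities under $\nu$ and $\nu'$ thus differ by at most $2\norm{\psi_\nu^t-\psi_{\nu'}^t}$. As $t\to\infty$, the average difference tends to at least $3/4-1/4$. By \eqref{eq:overlap}, the average of $\norm{\psi_\nu^t-\psi_{\nu'}^t}^2$ is $2(1-O_t)\le2\omega\E[\mathcal N]$. Hence $\E[\mathcal N]\ge1/(32\omega)$. Substituting $\gamma=(24\varepsilon)^{(3-\kappa)/4}d^{(1-\kappa)/4}$ proves both bounds.

\emph{Variants.} For (i), draw two independent inputs. The paired variance is at most $2$, and a query amounts to two of the draws or rotations above.

For (ii), add standard Gaussian noise to the same objectives and reveal only the output pairs. Reversing one sign moves each of the two means by at most $2\ell^3$. The affinity is then at least $e^{-\ell^6}$, so \eqref{eq:overlap} holds with $\omega=\ell^6$.

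For (iii), take $\ell,\nu,Z$ from the case $d=1$, and put $z(x):=(x_1-x_2)/\sqrt2$ and $Y(x,Z):=\norm x^2+2x_3-\ell^\kappa Z\sin(z(x)/\ell)$. The assumptions hold as before because $\norm{\nabla z}=1$. On $\mathcal S_3$,
\[
f(x)=\tfrac12+\phi(\nu z(x))+x_3+\tfrac32x_3^2 .
\]
The minimizer of $\phi$ solves $2t=\ell^2\cos(t/\ell)$, so it lies in $[-1/2,1/2]$. The edge $x_3=0$ realizes all these values of $z$ and therefore contains $x_*$. A wrong sign of $z$ again costs at least $\ell^4/6$, and the argument for $d=1$ applies.
\end{proof}

\section{Conclusions}\label{sec:end}
The quadratic speedup of Cao et al.\ follows from two one-step inequalities and a bound on finite-difference bias. One inequality improves a mean estimate by a constant factor. The other contracts a potential under an inexact gradient step in a subspace. Neither uses unbiasedness, and quantum computation enters the upper bound only through \eqref{eq:ko}. Our arguments leave the gap between the dimension factors in Theorems~\ref{thm:main} and~\ref{thm:lower} unchanged.

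\appendix
\section{Proofs of Auxiliary Results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
One sample suffices if $s=0$. Otherwise we construct estimates $X_j$ with RMSE at most $s3^{-j}$, starting from a single sample $X_0$. Given the construction of $X_j$, put $r=s3^{-j}$. Independently generate two copies $X,X'$ of $X_j$ and an estimate $T$ from \eqref{eq:ko} with $n=5\cdot3^j$. Define
\[
X_{j+1}:=\begin{cases}T,&|T-X|\le5r,\\ X',&\text{otherwise}.\end{cases}
\]
Let $E:=\{|T-\mu|>r/5\}$, so that $\Prob(E)\le\delta$. An accepted $T$ has error at most $r/5$ outside $E$, and at most $|X-\mu|+5r$ on $E$. Rejection requires $E$ or $|X-\mu|>4r$. These three cases give
\[
(X_{j+1}-\mu)^2\le\frac{r^2}{25}+\mathbf 1_E\,(|X-\mu|+5r)^2+\big(\mathbf 1_E+\mathbf 1_{\{|X-\mu|>4r\}}\big)(X'-\mu)^2 .
\]
By independence and Markov's inequality, the expectation is at most $r^2(1/25+36\delta+\delta+1/16)<r^2/9$. The query counts satisfy $n_0=1$ and $n_{j+1}\le2n_j+C3^j$ for an absolute constant $C\ge1$, so $n_j\le C3^j$. The least $j\ge0$ with $s3^{-j}\le\tau$ gives the capped estimate.

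For the unbiased estimate, let $Z_i$ be a capped estimate with tolerance $3^{-i}\tau/4$. Independently draw $J\ge1$ with $\Prob(J=i)=\pi_i:=4\cdot5^{-i}$, and compute $Z_0+(Z_J-Z_{J-1})/\pi_J$. The correction has second moment at most $\sum_{i\ge1}9^{-i}\tau^2/\pi_i=5\tau^2/16$, so the RMSE is at most $(1+\sqrt5)\tau/4\le\tau$. The expectation telescopes to $\mu$, and the expected cost is $\cO(1+s/\tau)$ because $\sum_i3^i\pi_i<\infty$.
\end{proof}

In the next two lemmas, the current decision $x\in\cX$ and any anchors are fixed. Expectations refer to one update.

\begin{lemma}\label{lem:error}
For both procedures, $\eta g=h(Q\nabla f(x)+e)$, where the orthogonal projection $Q$ and the error $e$ satisfy
\begin{equation}\label{eq:form}
\E[Q]=p\bI,\qquad Qe=e,\qquad Q\nabla f(x_*)=\nabla f(x_*),
\end{equation}
and $\E\norm e^2\le p(16L_2^2Bc^4+2A\tau^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
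\emph{Centered perturbations.} Take $Q=uu^\top$ and $e=(\widehat\mu-\ip{\nabla f(x)}u)u$. Then \eqref{eq:form} holds, as $\nabla f(x_*)=0$. On the cube $[-c/\sqrt d,c/\sqrt d]^d$, define
\[
F(z):=f(x+z)-\ip{\nabla f(x)}z-\tfrac12z^\top(\nabla^2f(x)-L_2c\bI)z .
\]
Each $x+z$ is a convex combination of possible query points, so Assumption~\ref{as:f} applies. Since $\norm z\le c$, we have $0\preceq\nabla^2F\preceq2L_2c\bI$. Thus $F$ is convex, and $\nabla F(0)=0$ gives $\norm{\nabla F}\le2L_2c^2$.

The quadratic term is even, so the mean of \eqref{eq:centered} exceeds $\ip{\nabla f(x)}u$ by $\beta:=[F(cu)-F(-cu)]/(2c)$. As $u$ and $-u$ have the same law, $\E[\beta^2]\le\Var[F(cu)]/c^2$. Let $u^{(i)}$ be $u$ with sign $i$ reversed. The Efron--Stein inequality for independent uniform signs, which holds for any function of $u$ (Boucheron et al.\ 2013, Theorem~3.1), is the first step in
\[
\Var[F(cu)]\le\frac12\sum_i\E\big[(F(cu)-F(cu^{(i)}))_+^2\big]
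\le\frac{2c^2}d\,\E\norm{\nabla F(cu)}^2\le\frac{8L_2^2c^6}d .
\]
The second step uses $F(cu)-F(cu^{(i)})\le2cu_i\,\partial_iF(cu)$, by convexity. Therefore $\E\norm e^2\le2\E[\beta^2]+2\tau^2\le16L_2^2c^4/d+2\tau^2$.

\emph{Feasible reconstruction.} Take $Q=\bI$ and $e=g-\nabla f(x)$. The quadratic Taylor terms cancel in the mean of \eqref{eq:feasible}. Hence $\widehat\mu_i=\ip{\nabla f(x)}{w_i}+\beta_i+\zeta_i$, with estimation error $\E[\zeta_i^2]\le\tau^2$ and bias
\[
|\beta_i|\le L_2R^3\,[4(c/2)^3+c^3]/(6c)=L_2R^3c^2/4 .
\]
Let $W$ have columns $M^{-1}w_i$. Then $e=W(\beta+\zeta)$ and $WW^\top=M^{-1}\preceq\bI/\lambda$. It follows that $\norm{W\beta}^2\le L_2^2Bc^4/16$ and $\E\norm{W\zeta}^2\le m\tau^2/\lambda$, which proves the bound. If the independent errors $\zeta_i$ have mean zero, then $\E\norm{W\zeta}^2\le\tau^2\operatorname{tr}M^{-1}\le\tau^2\dim\cT/\lambda$, which covers the other choice of $A$.
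\end{proof}

\begin{lemma}\label{lem:contract}
Let $0<h\le1/L_1$, and let a random orthogonal projection $Q$ and a random vector $e$ satisfy \eqref{eq:form}. Then $x^+:=\Pi_{\cX}(x-h(Q\nabla f(x)+e))$ and the potential \eqref{eq:V} satisfy
\[
\E[V(x^+)]\le(1-\rho ph)V(x)+\E\norm e^2/(2\rho).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Put $G=\nabla f(x_*)$, $v=x-x_*$, and $v^+=x^+-x_*$. The vector $w:=v-h(\nabla f(x)-G)$ equals $(\bI-hH)v$ for an average $H$ of Hessians, so $\norm w\le(1-\rho h)\norm v$. Since $QG=G$, the point being projected is $x_*-hG+y$, where
\[
y:=(\bI-Q)v+(Qw-he).
\]
The projection inequality, tested at $x_*$, reads $\ip{y-hG-v^+}{v^+}\ge0$. Together with $2\ip y{v^+}\le\norm y^2+\norm{v^+}^2$, it yields
\[
2hV(x^+)=2h\ip G{v^+}+\norm{v^+}^2\le\norm y^2 .
\]
The two summands of $y$ are orthogonal. With $\bar e:=(\E\norm e^2)^{1/2}$, the identity $\E[Q]=p\bI$, Minkowski's inequality, and convexity of the square give
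\begin{align*}
\E\norm y^2
&\le(1-p)\norm v^2+\big[(1-\rho h)\sqrt p\,\norm v+\rho h\,(\bar e/\rho)\big]^2\\
&\le(1-p)\norm v^2+(1-\rho h)p\norm v^2+h\bar e^2/\rho
=(1-\rho ph)\norm v^2+h\bar e^2/\rho .
\end{align*}
Divide by $2h$ and use $\norm v^2\le2hV(x)$.
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akhavan A, Chzhen E, Pontil M, Tsybakov AB (2024) Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm. \emph{J. Machine Learn. Res.} 25. arXiv:2306.02159.

Ambainis A (2002) Quantum lower bounds by quantum arguments. \emph{J. Comput. System Sci.} 64(4):750--767.

Assouad P (1983) Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I} 296:1021--1024.

Belovs A, Yolcu D (2023) One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.

Boucheron S, Lugosi G, Massart P (2013) \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence} (Oxford University Press).

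Cao H, Hu JQ, Hu M, Wang Q (2026) Beyond classical minimax rates: Quantum sampling in gradient-based simulation optimization. arXiv:2611.32004.

Friedlander MP, Schmidt M (2012) Hybrid deterministic-stochastic methods for data fitting. \emph{SIAM J. Sci. Comput.} 34(3):A1380--A1405.

Kleinman NL, Spall JC, Naiman DQ (1999) Simulation-based optimization with stochastic approximation using common random numbers. \emph{Management Sci.} 45(11):1570--1578.

Kothari R, O'Donnell R (2023) Mean estimation when you have the source code; or, quantum Monte Carlo methods. \emph{Proc. ACM-SIAM Sympos. Discrete Algorithms}. arXiv:2208.07544.

Needell D (2010) Randomized Kaczmarz solver for noisy linear systems. \emph{BIT Numer. Math.} 50(2):395--403.

Rhee CH, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63(5):1026--1043.

Schmidt M, Le Roux N, Bach F (2011) Convergence rates of inexact proximal-gradient methods for convex optimization. \emph{Adv. Neural Inform. Processing Systems} 24. arXiv:1109.2415.

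Shamir O (2017) An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. \emph{J. Machine Learn. Res.} 18(52):1--11.

Sidford A, Zhang C (2023) Quantum speedups for stochastic optimization. \emph{Adv. Neural Inform. Processing Systems} 36. arXiv:2308.01582.

Spall JC (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control} 37(3):332--341.

Strohmer T, Vershynin R (2009) A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15(2):262--278.

Yu Q, Wang Y, Huang B, Lei Q, Lee JD (2024) Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: Minimax sample complexity. arXiv:2406.19617.

Zhang H, Wu W, Zhang C, Li Y, Zheng C, Fang C, Li H, Lin Z (2026) Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.

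\endgroup
\end{document}
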